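# Simulating Metric Privacy Mechanisms Using L1 Embeddings and Laplace Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to protect a secret from a $p$-point metric space is to embed the space in L1 and add Laplace noise. We ask by what factor the privacy parameter must grow before this method, with post-processing, can reproduce an arbitrary private mechanism with finite range.

For a small fixed statistical error, the worst-case factor is $\Theta(\log^2 p)$ if the embedding depends only on the metric, although distortion $O(\log p)$ is always achievable. It is $\Theta(\log p)$ if the embedding may also depend on the mechanism. With public randomness, $\Theta(\log p)$ is also the cost of an exact sample delivered with probability $1/2$, and $O(\log^{4/3}p)$ suffices to deliver one always.

An unbounded factor is needed even when the metric is already L1. For streams of $n$ readings under the metric $d^*$ and $\epsilon\le 1/n$, some mechanism with $n$ outputs needs a factor $\Omega(\log n/\log\log n)$. This is tight up to the denominator.

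**Keywords:** Differential privacy; metric embeddings; Laplace mechanism

## 1. INTRODUCTION

Metric privacy, or $d$-privacy [6], lets a designer specify through a distance how hard any two secrets should be to tell apart. Xiao, Reiter and Zhang [21] brought it to side-channel defense. They defined a distance $d^*$ between streams of kernel counter values and enforced it with Laplace noise. After their Prop. 4, they suggest that the protection should carry over to other metrics, because $p$-point metrics embed in L1 with distortion $O(\log p)$.

In this paper, we ask what is lost by taking that route. Its privacy is immediate, since any Lipschitz embedding followed by Laplace noise is private. Its utility is less clear. Distortion concerns pairs of secrets, whereas a mechanism designed for the original metric may select accurately among very many. We therefore ask:

> *For which $D$ can every $(d,\epsilon)$-private mechanism be obtained by embedding in L1, adding Laplace noise calibrated to $(d,D\epsilon)$-privacy, and post-processing?*

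We call $D$ the *cost*. Table 1 gives our answers.

| Embedding depends on | Guarantee | Upper bound | Lower bound |
|---|---|---|---|
| metric | error $\delta\in[p^{-1/4},\frac1{16}]$ | $O(\delta^{-1}\log^2p)$ | $\Omega(\delta^{-1}\log^2p)$ |
| metric, mechanism | fixed error $0<\delta\le\frac12$ | $O(\log p)$ | $\Omega(\log p)$ |
| metric, mechanism, public seed | exact, erased with probability $\frac12$ | $O(\log p)$ | $\Omega(\log p)$ |
| metric, mechanism, public seed | exact | $O(\log^{4/3}p)$ | $\Omega(\log p)$ |

**Table 1: Worst-case cost over $p$-point metrics and mechanisms with finite range. Error is total variation distance.**

We make three contributions.

- We show that an embedding chosen from the metric alone pays two logarithms in the worst case. One of them is invisible to distortion.
- We build embeddings from the mechanism itself that save one logarithm, and we prove this optimal. We then remove the statistical error at polylogarithmic cost, with no dependence on $\epsilon$, the diameter, or the number of outputs.
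- We show that Laplace noise cannot reproduce every $d^*$-private mechanism at constant cost, even after an arbitrary nonlinear, publicly randomized re-encoding of the stream. The bound also covers ordinary differential privacy on histograms.

Sec. 2 discusses earlier work and Sec. 3 gives background. Sec. 4 presents our constructions, and Sec. 5 connects them to the mechanism of [21]. Sec. 6 gives the lower bounds, Sec. 7 discusses limitations, and Sec. 8 concludes. All proofs are in App. A.

## 2. RELATED WORK

Ghosh et al. [8] showed that post-processing the geometric mechanism is optimal for a count query, for every prior and monotone loss. Gupte and Sundararajan [9] gave a private mechanism that cannot be derived from the geometric one, and Brenner and Nissim [3] ruled out universal optimality for sums and histograms. These works hold the privacy parameter fixed. We measure how far it must grow, and compare mechanisms by Le Cam's deficiency [14].

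Adding Laplace noise directly to the desired answers is known to be suboptimal [10]. Our lower bounds let it be added to any function of the data. Huang and Roth [11] used L1 embeddings to answer distance queries privately, but did not consider simulating general mechanisms.

Closest to our constructions is the work of Liu et al. [18]. They simulate private mechanisms exactly using the Poisson functional representation [16], losing a constant factor in privacy. We use the same representation. However, their encoder makes a randomized selection among the Poisson points, while ours may only add Laplace noise. Our lower bounds show that a constant factor is then impossible.

Steinke [20] asked whether private selection can be performed with adaptive noisy low-sensitivity queries. Leeman and Manurangsi [15] nearly matched the exponential mechanism [19] using Gaussian queries, and raised the Laplace case as a further question. Like them, we exploit the gap between the best two candidates. Asi et al. [2] prove selection lower bounds for linear aggregates with Gaussian noise. Our Prop. 9 concerns a single round of Laplace noise, but allows arbitrary nonlinear queries. We know of no earlier bounds for the general simulation problem in Table 1.

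## 3. BACKGROUND

### 3.1 d-Privacy

Unless stated otherwise, $(\mathcal X,d)$ is a metric space with $p\ge3$ points. Logarithms are natural and implied constants are absolute. A positive function on $\mathcal X$ is *$D$-smooth* if its logarithm is $D$-Lipschitz.

A mechanism with finite range $\mathcal Z$ is given by its output probabilities $a_x(z)$. After discarding outputs that never occur, it is $(d,\epsilon)$-private exactly when each function $x\mapsto a_x(z)$ is $\epsilon$-smooth. We absorb $\epsilon$ into $d$, and call a $(d,1)$-private mechanism with finite range a *target*. For a target,
$$\mathrm{TV}(x,y):=\tfrac12\|a_x-a_y\|_1\le 1-e^{-d(x,y)}\le d(x,y).$$

The metric of [21] on streams with $x[0]=0$ is the L1 distance between increments:
$$d^*(x,x')=\sum_{i\ge1}\big|(x[i]-x[i-1])-(x'[i]-x'[i-1])\big|.$$

### 3.2 L1 Embeddings

We use two published results. First, Abraham et al. [1] show that every $p$-point metric has a map $g:\mathcal X\to\mathbb R^k$, with $k=O(\log p)$, such that
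$$d(x,y)\le\|g(x)-g(y)\|_1\le O(\log p)\,d(x,y).\tag{1}$$

Second, there is a constant $C_0$ such that, for every large even $p$, there is a connected 3-regular graph on $p$ vertices (an *expander*) on which every map $f$ into L1 satisfies [17]
$$\frac1{p^2}\sum_{x,y}\|f(x)-f(y)\|_1\le C_0\max_{\text{edges }xy}\|f(x)-f(y)\|_1.\tag{2}$$

## 4. DESIGN OF A LAPLACE SIMULATOR

### 4.1 Threat Model

An *encoder of cost $D$* draws a seed $\omega$ independently of the secret $x$ and publishes
$$(\omega,\ f_\omega(x)+W).$$
Here $W$ has independent $\mathsf{Lap}(1)$ coordinates, and for every seed the map $f_\omega:\mathcal X\to\mathbb R^k$ satisfies
$$\|f_\omega(x)-f_\omega(y)\|_1\le D\,d(x,y).$$
The dimension $k$ is unrestricted. The encoder is *seedless* if it uses only one map.

The adversary sees the whole published pair, which is $(d,D)$-private. In particular, the mean of any bounded positive function of the pair is $D$-smooth in $x$. Running several encoders adds their costs, and letting the seed choose one of them costs the maximum.

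A *decoder* is a randomized function of the published pair. An encoder and decoder form a *$\delta$-simulation* of a target if, for every $x$, the output law is within total variation $\delta$ of $a_x$. They form an *exact simulation with erasure $\beta$* if they output each $z$ with probability $(1-\beta)a_x(z)$, and $\bot$ otherwise. These probabilities include the draw of the seed. The parameters $\delta$ and $\beta$ affect utility only, and privacy is always pure.

### 4.2 Design Overview

The direct approach estimates the secret and runs the target on the estimate.

**PROPOSITION 1.** *For $0<r\le\log p$, there is a seedless encoder of cost $O(r^{-1}\log^2p)$, depending only on the metric and $r$, and a decoder with output $Y\in\mathcal X$ such that $\mathbb E\,e^{2d(x,Y)}\le e^r$ for every $x$. For $r=\delta\le1$, sampling from $a_Y$ gives a $\delta$-simulation of every target.*

The two logarithms are the distortion and the dimension in Eqn. 1. To save one, we encode a sample from the target instead of the secret. A sample changes discontinuously with $x$, so we weight it by a margin that vanishes where it changes.

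### 4.3 Embedding Design

A *race* has as its seed independent rate-one Poisson processes $t_{z,1}<t_{z,2}<\cdots$, one for each $z\in\mathcal Z$. On input $x$, point $(z,j)$ has score $\log a_x(z)-\log t_{z,j}$. Let $Z(x)$ be the label of the highest-scoring point. Let $\Gamma(x)$ be its lead over the second-highest point, which may have the same label. With $e_z$ denoting a standard basis vector, define
$$F(x)=\min\{\Gamma(x),1\}\,e_{Z(x)}\in\mathbb R^{\mathcal Z}.$$

**PROPOSITION 2.** *For a target on any metric space:*

*(a) $Z(x)\sim a_x$ and $\Gamma(x)\sim\mathsf{Exp}(1)$, independently;*

*(b) $F$ is 2-Lipschitz into L1 for every seed;*

*(c) $\mathbb P(Z(x)\ne Z(y))\le2\,\mathrm{TV}(x,y)$.*

Parts (a) and (c) are standard properties of this type of correlated sampling (cf. [13, 16]). Part (b) makes it an encoder.

**PROPOSITION 3.** *Let $0<\delta\le1/2$.*

*(a) On any metric space, finite or not, a target with $N$ outputs has a $\delta$-simulation of cost $O(\delta^{-1}\log(N/\delta))$.*

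*(b) On $p$ points, every target has a seedless $\delta$-simulation of cost $O(\delta^{-2}\log p)$.*

### 4.4 Exactness Enforcement

A small statistical error can be expensive when rare outputs carry large losses. The source of error is that noise can make any coordinate look like the winner, however small its true probability.

We suppress these false reports using a coarse estimate from Prop. 1. Each output is then produced slightly too rarely. The shortfall is small and smooth, so one further Laplace coordinate can supply it exactly.

**PROPOSITION 4.** *For $0<\beta\le1/2$, every target on $p$ points has an exact simulation with erasure $\beta$ and cost $O(\log p\,\log(1/\beta))$.*

To remove the erasures, we construct a fallback whose probabilities exceed the target's by at most a polylogarithmic factor. We subtract its contribution from the target in advance.

**PROPOSITION 5.** *Every target on $p$ points has an exact simulation, without erasure, of cost $O(\log^{4/3}p)$.*

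Fixing the best seed gives a consequence with no public randomness. For every prior and every real loss function on a finite set of actions, some seedless encoder of cost $O(\log^{4/3}p)$ achieves expected loss no larger than that of the best $(d,1)$-private mechanism.

## 5. IMPLEMENTATION

The mechanism of [21], due to Chan et al. [5], releases
$$\tilde x[i]=\tilde x[G(i)]+x[i]-x[G(i)]+r_i,\qquad \tilde x[0]=0.$$
We take its noise parameter to be 1. If $i$ is a power of two, then $G(i)=\lfloor i/2\rfloor$ and $r_i\sim\mathsf{Lap}(1)$. Otherwise, $G(i)$ is $i$ with its lowest set bit cleared and $r_i\sim\mathsf{Lap}(\lfloor\log_2i\rfloor)$.

Our model captures what can be done by re-encoding a secret and passing it to this mechanism. Call two releases *equivalent* if each is a post-processing of the other.

**PROPOSITION 6.** *Every encoder of cost $D$ is equivalent to running this mechanism on a real-valued stream that, for each seed, is a $D$-Lipschitz function of the secret with respect to $d^*$. Conversely, every such use of the mechanism is equivalent to an encoder of cost $2D$.*

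The lower bounds below therefore apply to the route suggested in [21], including any later processing to restore invariants.

## 6. EVALUATION

### 6.1 Embeddings Chosen from the Metric

Prop. 1 is optimal in both $p$ and $\delta$, even if targets release only one bit.

**PROPOSITION 7.** *For every large even $p$ and $p^{-1/4}\le\delta\le1/16$, there is a $p$-point metric with the following property. Suppose one encoder $\delta$-simulates every two-output target, using a decoder that may depend on the target. Then its cost is $\Omega(\log^2p)$. If it is seedless, its cost is $\Omega(\delta^{-1}\log^2p)$.*

### 6.2 Embeddings Chosen from the Mechanism

**PROPOSITION 8.** *For every large even $p$, there are a $p$-point metric and a target for which every $\frac12$-simulation has cost $\Omega(\log p)$.*

An exact simulation with erasure $1/2$ is a $\frac12$-simulation. Props. 3(b) and 4 are thus optimal for fixed $\delta$ and $\beta$.

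### 6.3 The Metric d*

Props. 7 and 8 use metrics that embed poorly in L1. The metric $d^*$ embeds isometrically, yet it also has unbounded cost.

**PROPOSITION 9.** *Let $n$ be a large power of two and $0<\epsilon\le1/n$. On integer streams of length $n$ with $d=\epsilon d^*$, there is a target with $n$ outputs for which every $\frac12$-simulation has cost $\Omega(\log n/\log\log n)$. The same holds on nondecreasing integer streams.*

The target selects a large Walsh–Hadamard coefficient of the increments. Prop. 3(a) gives an upper bound of $O(\log n)$ for every target with $n$ outputs.

The increments of a nondecreasing stream form a histogram, on which $(d^*,\epsilon)$-privacy is ordinary $\epsilon$-differential privacy. So one application of the Laplace mechanism [7] with budget $O(\epsilon)$ cannot reproduce every $\epsilon$-differentially private algorithm, whichever statistic it is applied to.

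## 7. DISCUSSION

**Limitations of the bounds.** Two gaps remain. For exact simulation without erasure, the cost lies between $\log p$ and $\log^{4/3}p$. In Prop. 9, we do not know whether the $\log\log n$ can be removed. All our lower bounds concern a single round, in which the embedding does not depend on earlier noisy outputs.

**Efficiency limitations.** The results concern information rather than running time. The constructions use the target's table of probabilities, and the stream in Prop. 6 has length exponential in the embedding dimension.

**Alternatives to Laplace noise.** The second logarithm in Prop. 7 is not forced by privacy. Sample $Y$ with probability proportional to $e^{-\lambda d(x,Y)}$. This is $(d,2\lambda)$-private [19]. Its normalizer is at least 1, so $\lambda\,\mathbb E\,d(x,Y)$ is at most the entropy of $Y$, and hence at most $\log p$. This one mechanism therefore serves every target to error $\delta$ with privacy factor $2\delta^{-1}\log p$. On the metrics of Prop. 7, no Laplace encoder does as well for fixed $\delta$.

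## 8. CONCLUSION

Embedding in L1 and adding Laplace noise can reproduce any private mechanism with finite domain and range, at a cost polylogarithmic in the number of secrets. Distortion does not determine that cost. For small fixed error, the worst case is $\Theta(\log^2p)$ for embeddings chosen from the metric and $\Theta(\log p)$ for embeddings chosen from the mechanism. The cost is unbounded even for $d^*$, which needs no distortion at all.

## APPENDIX

## A. PROOFS

Suppose $Y$ minimizes the L1 distance from $f(Y)$ to the published vector $f(x)+W\in\mathbb R^k$. The triangle inequality, and the fact that each $|W_j|$ is exponential, give
$$\|f(x)-f(Y)\|_1\le2\|W\|_1,\qquad \mathbb E\|W\|_1=k,\qquad \mathbb E\,e^{t\|W\|_1}=(1-t)^{-k}\quad(t<1).\tag{3}$$
We call this *nearest-point decoding*.

**Proof of Prop. 1.** Pad the map $g$ of Eqn. 1 with zeros so that $k\ge\log p$. Put $f=\lambda g$ with $\lambda=8k/r\ge8$. This has the stated cost. Under nearest-point decoding, $d(x,Y)\le2\|W\|_1/\lambda$, so
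$$\mathbb E\,e^{2d(x,Y)}\le(1-4/\lambda)^{-k}\le e^{8k/\lambda}=e^r.$$
By Jensen's inequality, the error of sampling from $a_Y$ is at most $\mathbb E\,\mathrm{TV}(x,Y)\le\mathbb E\,d(x,Y)\le r/2$. □

**Proof of Prop. 2.** (a) The rescaled times $t_{z,j}/a_x(z)$ together form a rate-one Poisson process. Its labels have law $a_x$ and are independent of its arrival times $T_1<T_2<\cdots$. Moreover, $\Gamma(x)=\log(T_2/T_1)$, and $T_1/T_2$ is uniform on $(0,1)$.

(b) Every score is 1-Lipschitz in $x$. Hence so are the highest and second-highest scores, and $\Gamma$ is 2-Lipschitz. This settles the case $Z(x)=Z(y)$. Otherwise the winning points $i$ at $x$ and $j$ at $y$ differ. Writing $s_i,s_j$ for their scores,
$$\|F(x)-F(y)\|_1\le\Gamma(x)+\Gamma(y)\le s_i(x)-s_j(x)+s_j(y)-s_i(y)\le2d(x,y).$$

(c) Integrating over $t_{z,1}$ gives
$$\mathbb P(Z(x)=Z(y)=z)=\left(\sum_w\max\left\{\frac{a_x(w)}{a_x(z)},\frac{a_y(w)}{a_y(z)}\right\}\right)^{-1}\ge\frac{\min\{a_x(z),a_y(z)\}}{1+\mathrm{TV}(x,y)}.$$
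The sum over $z$ is at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. □

**Proof of Prop. 3.** (a) Publish $\lambda F(x)+W$ with $\lambda=4\delta^{-1}\log(2N/\delta)$, and output the index of the largest coordinate. With probability at least $1-\delta$, both $\Gamma(x)>\delta/2$ and $\|W\|_\infty\le\log(2N/\delta)$. The output is then $Z(x)$.

(b) We first show that for every integer $k\ge64\delta^{-1}\log p$ there is a $2k$-Lipschitz map $h:\mathcal X\to\mathbb R^k$ such that
$$\mathrm{TV}(x,y)\ge\delta\quad\Longrightarrow\quad\|h(x)-h(y)\|_1\ge\tfrac k4\,\mathrm{TV}(x,y).\tag{4}$$

Let each coordinate of $h$ be $\langle\sigma,F(x)\rangle$, with an independent race and independent uniform signs $\sigma\in\{\pm1\}^{\mathcal Z}$. Each coordinate is 2-Lipschitz. The vector $v=F(x)-F(y)$ has at most two nonzero entries, so
$$\mathbb E_\sigma|\langle\sigma,v\rangle|=\|v\|_\infty\ge\|v\|_1/2.$$
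Prop. 2(a) gives $\mathbb EF(x)=(1-e^{-1})a_x$. Hence
$$\mathbb E|\langle\sigma,v\rangle|\ge\|\mathbb Ev\|_1/2\ge\mathrm{TV}(x,y)/2.$$
The variables $|\langle\sigma,v\rangle|$ lie in $[0,2]$. By the Chernoff bound, Eqn. 4 fails for a given pair with probability at most $e^{-k\delta/32}\le p^{-2}$. So some fixed $h$ works for all pairs.

Take the least such $k$, put $f=8h/\delta$, and use nearest-point decoding. Eqns. 3 and 4 give $\mathrm{TV}(x,Y)\le\delta+\delta\|W\|_1/k$, which has mean $2\delta$. Sampling from $a_Y$ is therefore a $2\delta$-simulation of cost $16k/\delta$. Replace $\delta$ by $\delta/2$. □

**Proof of Prop. 4.** It suffices to output each $z$ with probability exactly $a_x(z)/12$, and $\bot$ otherwise, at cost $O(\log p)$. We can then run $\lceil12\log(1/\beta)\rceil$ independent copies, take the first success, and add erasures to reach exactly $\beta$.

*Step 1: reducing the range (cf. [12]).* The set
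$$\Big\{w\in\mathbb R^{\mathcal Z}_{\ge0}:\ \sum_zw_za_x(z)=1\text{ for all }x\Big\}$$
is a bounded polytope containing the all-ones vector. Each vertex has at most $p$ nonzero entries and defines a target with probabilities $w_za_x(z)$. The original target is a mixture of these, with weights independent of $x$. Letting the seed choose among them, we may assume $N=|\mathcal Z|\le p$. The case $N=1$ is trivial, so assume $N\ge2$.

*Step 2: a filter.* Apply Prop. 1 with $r=\log p$. At cost $D_1=O(\log p)$, it yields $Y$ with $\mathbb E\,e^{d(x,Y)}\le p$. Therefore
$$\mathbb E\,a_Y(z)\le p\,a_x(z),\qquad \mathbb E[1/a_Y(z)]\le p/a_x(z).$$
Define
$$\psi(y,z)=\frac{8p^2a_y(z)}{1+8p^2a_y(z)},\qquad\alpha_x(z)=\mathbb E\,\psi(Y,z),\qquad\eta=\frac1{8p}.$$
Suppressing $x$ and $z$, we obtain
$$\alpha\le8p^3a,\qquad a(1-\alpha)\le\eta.\tag{5}$$
Both $\alpha$ and $1+\eta-\alpha$ are means of positive functions of $Y$, so both are $D_1$-smooth.

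*Step 3: the main branch.* Independently publish $\tau F(x)+W$, where $\tau=\log(2^{10}p^4)$. *Announce* $z$ if coordinate $z$ is the only one exceeding $\tau$.

A losing coordinate exceeds $\tau$ with probability $q=2^{-11}p^{-4}$. By Prop. 2(a), the winning coordinate does so with a probability $\pi\ge1/(2e)$ that depends on neither $x$ nor $Z(x)$. So $z$ is announced with probability
$$a\,\pi(1-q)^{N-1}+(1-a)(1-\pi)q(1-q)^{N-2}=\theta a+\gamma,$$
where
$$\theta=(\pi-q)(1-q)^{N-2}\in[\tfrac16,1],\qquad 0<\gamma\le q.$$
Output an announced $z$ with probability $\psi(Y,z)$, and otherwise erase. This branch outputs $z$ with probability $u=\alpha(\theta a+\gamma)$.

*Step 4: the shortfall.* Put $v=\theta(1+\eta)a-u$. Then
$$v=\theta a(1+\eta-\alpha)(1-\rho),\qquad\rho=\frac{\gamma\alpha}{\theta a(1+\eta-\alpha)}.$$
By Eqn. 5, $\rho\le384qp^4<1/2$. The function $\rho$ is $(2D_1+1)$-smooth. So is $1-\rho$, because
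$$\left|\frac{\mathrm d\log(1-\rho)}{\mathrm d\log\rho}\right|=\frac\rho{1-\rho}.\tag{6}$$
Thus $v$ is positive and $(3D_1+2)$-smooth. Eqn. 5 also gives $v\le2\eta$, so $Nv\le1/4$.

*Step 5: the correction branch.* Let the seed choose $z$ uniformly. Publish $\ell(x)+W\in\mathbb R$, where
$$\ell(x)=\log\frac{Nv_x(z)}{1-Nv_x(z)}.$$
By Step 4 and Eqn. 6, this costs $O(\log p)$.

Let $S(t)=1/(1+e^{-t})$ and $\varphi=S-S''$. Since $S''=S(1-S)(1-2S)$, we have $0\le\varphi\le1$. Two integrations by parts give the known deconvolution identity $\mathbb E\,\varphi(\ell+W)=S(\ell)$ (see [4]). Output $z$ with probability $\varphi(\ell(x)+W)$, and otherwise erase. This branch outputs $z$ with probability $S(\ell(x))/N=v_x(z)$.

Finally, let the seed choose between the two branches with equal probability. Each $z$ is output with probability
$$\frac{u+v}2=\frac{\theta(1+\eta)}2\,a_x(z).$$
The coefficient is a known constant that is at least $1/12$. Further erasure reduces it to exactly $1/12$. □

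**Proof of Prop. 5.** Put $r=\log^{2/3}p$. We first construct the fallback.

*Step 1: an estimate.* Take $g$ from Eqn. 1, and take $h$ from Eqn. 4 with $\delta=1/10$. Give both the same dimension $k=O(\log p)$, with $k\ge640\log p$. Encode with
$$f=\big((16k/r)\,g,\ 320\,h\big)\in\mathbb R^{2k},$$
at cost $O(r^{-1}\log^2p)$, and let $Y$ be the nearest point. As in Prop. 1,
$$\mathbb E\,e^{2d(x,Y)}\le\big(1-r/(4k)\big)^{-2k}\le e^r.\tag{7}$$
If $\mathrm{TV}(x,Y)\ge1/10$, then Eqns. 3 and 4 force $\|W\|_1\ge4k$. By Eqn. 3 with $t=1/2$, this has probability at most $(2/e)^{2k}\le e^{-r}$.

*Step 2: verification.* Run $m=\lceil12r\rceil$ independent races, and publish $rF_j(x)$ plus fresh noise for each. This costs $O(r^2)$. The decoder can compute $Z_j(Y)$ from the seed. Say that race $j$ *confirms* if coordinate $Z_j(Y)$ of its published vector exceeds $r$. Output $Z_j(Y)$ for the first race that confirms. If none does, output a fresh sample from $a_Y$.

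Call the output law $b_x$. It is positive, and the total cost is
$$D_B=O(r^{-1}\log^2p+r^2)=O(\log^{4/3}p).$$

Given $Y=y$, a race can confirm label $z$ in only two ways. Either $Z_j(x)=z$, or $Z_j(y)=z$ and pure noise exceeds $r$. The probability is therefore at most $a_x(z)+e^{-r}a_y(z)$. By Eqn. 7, its average over $Y$ is at most $2a_x(z)$.

If $\mathrm{TV}(x,y)<1/10$, then Prop. 2 shows that $Z_j(x)=Z_j(y)$ and $\Gamma_j(x)\ge1$ hold together with probability at least $e^{-1}-1/5$. Each race then confirms with probability at least $(e^{-1}-1/5)/2>1/12$. So the event $E$ that no race confirms has $\mathbb P(E)\le2e^{-r}$. By Cauchy–Schwarz and Eqn. 7,
$$\mathbb E[\mathbf 1_E\,a_Y(z)]\le a_x(z)\sqrt{\mathbb P(E)\,\mathbb E\,e^{2d(x,Y)}}\le\sqrt2\,a_x(z).$$
Altogether, $b_x(z)\le Ma_x(z)$ with $M=2m+2$.

*Step 3: subtraction.* Put
$$\beta=\frac1{2M(D_B+1)},\qquad a'=\frac{a-\beta b}{1-\beta}.$$
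The ratio $\rho=\beta b/a$ is $(D_B+1)$-smooth and at most $1/(2(D_B+1))$. By Eqn. 6, $1-\rho$ is 1-smooth. So $a'=a(1-\rho)/(1-\beta)$ is a target for the metric $2d$.

Simulate $a'$ with erasure $\beta$ using Prop. 4. This costs $O(\log p\,(1+\log\log p))$. Run the fallback independently, and use its output whenever there is an erasure. The resulting law is $(1-\beta)a'+\beta b=a$. □

**Proof of Prop. 6.** The release $\tilde x$ determines, and is determined by, the differences
$$\tilde x[i]-\tilde x[G(i)]=x[i]-x[G(i)]+r_i.$$

Given an encoder, place coordinate $j$ of its map as the increment at position $2^{j-1}$, and set all other increments to zero. The $d^*$ distance between these streams equals the L1 distance between the encoded vectors. The difference at $i=2^{j-1}$ is coordinate $j$ plus $\mathsf{Lap}(1)$. For every other $i$, the interval $(G(i),i]$ contains no power of two, so the difference is independent noise.

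Conversely, divide each difference by the scale of its noise. The result is a linear function of the stream plus $W$. Each increment enters at most one difference indexed by a power of two, with weight 1. An increment at a position in $(2^k,2^{k+1})$ also enters at most $k$ other differences, one for each possible lowest set bit, with weight $1/k$. The linear function is therefore 2-Lipschitz from $d^*$ to L1. This is the count underlying [21, Prop. 6]. □

**Proof of Prop. 7.** Take the expander of Eqn. 2, with path distance $\mathrm{dist}$. Put
$$R=\lfloor\tfrac14\log_2p\rfloor,\qquad\kappa=8\delta\le\tfrac12,\qquad d=\frac{4\kappa}R\,\mathrm{dist}.$$
A ball of radius $R$ has at most $3p^{1/4}$ vertices. Greedy coloring therefore partitions $\mathcal X$ into at most $3p^{1/4}$ classes, within each of which all path distances exceed $R$.

*The targets.* For a class $C$ and signs $\sigma\in\{\pm1\}^{\mathcal X}$, let
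$$g_{C,\sigma}(x)=\sum_{v\in C}\sigma_v\big(1-2\,\mathrm{dist}(x,v)/R\big)_+.$$
At most one $v$ contributes at the two endpoints of any edge. So $|g_{C,\sigma}|\le1$, the function changes by at most $2/R$ along an edge, and it equals $\sigma_x$ on $C$. The mechanism that outputs $\pm1$ with probabilities $(1\pm\kappa g_{C,\sigma}(x))/2$ is therefore a target.

Let $m_\sigma(\omega,x)\in[-1,1]$ be the mean decoded output for this target, given seed $\omega$ and input $x$, where $C$ is the class containing $x$. Count any output other than $\pm1$ as 0. The simulation guarantee gives, for all $x$ and $\sigma$,
$$\mathbb E_\omega\,\sigma_xm_\sigma(\omega,x)\ge\kappa-2\delta=6\delta.\tag{8}$$

*The upper bound on correlation.* Let the encoder have cost $D$, and put $\Delta=4C_0\kappa D/R$ and $T=\frac18\log p$. By Eqn. 2, for each seed there is a point $c_\omega$ whose average L1 distance to the points $f_\omega(x)$ is at most $\Delta$. Let
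$$\mathcal G_\omega=\{x:\|f_\omega(x)-c_\omega\|_1\le T\}.$$
By Markov's inequality, at most $p\Delta/T$ points lie outside $\mathcal G_\omega$.

Fix $\omega$. For $x\in\mathcal G_\omega$, the likelihood ratio $L_x$ of $f_\omega(x)+W$ with respect to $U=c_\omega+W$ is at most $e^T$. Decoder outputs are bounded by 1, and $L_x$ does not depend on $\sigma$. Hence, for uniform $\sigma$,
$$\mathbb E_\sigma\sum_{x\in C\cap\mathcal G_\omega}\sigma_xm_\sigma(\omega,x)\le\mathbb E_U\mathbb E_\sigma\Big|\sum_{x\in C\cap\mathcal G_\omega}\sigma_xL_x(U)\Big|\le e^T\sqrt{|C|}.$$
Summing over classes and applying Cauchy–Schwarz,
$$\mathbb E_\sigma\sum_{x\in\mathcal G_\omega}\sigma_xm_\sigma(\omega,x)\le p^{1/8}\sqrt{3p^{5/4}}\le2p^{3/4}\le2\delta p.\tag{9}$$

Eqns. 8 and 9 give $6\delta p\le2\delta p+p\Delta/T$. Thus $D\ge RT/(8C_0)$.

If the encoder is seedless, we may instead sum Eqn. 8 over the single set $\mathcal G$. Eqn. 9 then gives $|\mathcal G|\le p/3$. So $\Delta/T\ge2/3$ and $D\ge RT/(48C_0\delta)$. □

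**Proof of Prop. 8.** On the expander, let $d=8\,\mathrm{dist}$ and $a_x(z)\propto e^{-4\,\mathrm{dist}(x,z)}$. This is a target. Its normalizer is at most
$$1+\sum_{j\ge1}3\cdot2^{j-1}e^{-4j}<1.06,$$
so $a_x(x)>0.9$. A $\frac12$-simulation therefore recovers a uniform input $X$ with probability at least $0.4$. By Fano's inequality, the published pair has mutual information at least $0.4\log p-\log2$ with $X$.

On the other hand, the Kullback–Leibler divergence between $u+W$ and $u'+W$ is at most $\|u-u'\|_1$. Let $X'$ be an independent copy of $X$. By convexity and Eqn. 2, the information given any seed is at most
$$\mathbb E\|f_\omega(X)-f_\omega(X')\|_1\le8C_0D.$$
The seed is independent of $X$, so $D=\Omega(\log p)$. □

**Proof of Prop. 9.** Identify a stream with its increment vector $\xi\in\mathbb Z^n$. Let $H$ be the symmetric Hadamard matrix, with entries $\pm1$ and $H^2=nI$. Put $\eta=\epsilon/40$, and define
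$$c(\xi)=\eta H\xi,\qquad a_\xi(i)\propto e^{20c_i(\xi)}.$$
Each exponent is $\frac\epsilon2$-Lipschitz in $d^*$, so this is a target. With probability at least $1-1/n$, its output $i$ satisfies $c_i\ge\max_jc_j-0.1\log n$.

Suppose it has a $\frac12$-simulation of cost $D$. We may assume $1\le D\le\log n$. Put $K=40D$.

*Step 1: a random input.* Let $s_1,\dots,s_n$ be independent $\mathsf{Exp}(1)$ variables, and let $y=Hs/(n\eta)$. Obtain $\xi$ by rounding each coordinate of $y$ to an adjacent integer, independently and without bias. Then $|c_i(\xi)-s_i|\le\eta n\le1$ for all $i$.

With probability $1-o(1)$, we have $\max_is_i\ge0.9\log n$. So the target's output $i$ satisfies $s_i\ge\frac34\log n$ with probability $1-o(1)$. The simulation's output does so with probability at least $\frac12-o(1)$. Fix a seed attaining this probability, and call its map $f$. It is $K\eta$-Lipschitz from L1 to L1.

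*Step 2: removing the rounding.* Let $\bar f(y)=\mathbb E[f(\xi)\mid y]$ be the multilinear interpolation of $f$, and put $\Phi(s)=\bar f(Hs/(n\eta))$. The Efron–Stein inequality gives
$$\mathbb E\big[\|f(\xi)-\Phi(s)\|_2^2\,\big|\,s\big]\le n(K\eta)^2\le D^2/n.$$
Shifting one Laplace coordinate by $w$ has divergence $|w|+e^{-|w|}-1\le w^2/2$. By Pinsker's inequality, replacing $f(\xi)$ with $\Phi(s)$ changes the success probability by $o(1)$. So, for large $n$, the decoder's output $I$ on $\Phi(s)+W$ satisfies
$$\mathbb P\big(s_I\ge\tfrac34\log n\big)\ge0.4.\tag{10}$$

Each column of the Jacobian $J$ of $\bar f$ has L1 norm at most $K\eta$. It follows that $\Phi$ is $K$-Lipschitz from L1 to L1. Moreover, almost everywhere,
$$\sum_i\|\partial_i\Phi\|_2^2=\frac{\|JH\|_F^2}{(n\eta)^2}=\frac{n\|J\|_F^2}{(n\eta)^2}\le K^2.\tag{11}$$

*Step 3: lowering one coordinate.* Write $s^{i\to u}$ for $s$ with coordinate $i$ replaced by $u$. For a Lipschitz vector function $\phi$ with $\phi(0)=0$, integration by parts and Cauchy–Schwarz give Hardy's inequality
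$$\int_0^\infty\|\phi\|_2^2\,e^{-u}\,\mathrm du\le4\int_0^\infty\|\phi'\|_2^2\,e^{-u}\,\mathrm du.$$
Together with Eqn. 11, this yields $\sum_i\mathbb E\|\Phi(s)-\Phi(s^{i\to0})\|_2^2\le4K^2$. Put
$$L=\log(40K^2),\qquad V_i=\Phi\big(s^{i\to(s_i-L)_+}\big)-\Phi\big(s^{i\to0}\big).$$
Since the exponential distribution is memoryless,
$$\sum_i\mathbb E\|V_i\|_2^2\le4K^2e^{-L}=0.1.$$
So with probability at least $0.9$, we have $\|V_i\|_2\le1$ for all $i$ simultaneously.

*Step 4: change of measure.* Let $q_i(u)$ be the probability that the decoder outputs $i$ on $u+W$. Then
$$q_i(u+w)\le e^{\|w\|_1}q_i(u),\qquad q_i(u+w)\le e^{9\|w\|_2^2/16}\sqrt{q_i(u)}.\tag{12}$$
The first bound is the Laplace density ratio. The second is Cauchy–Schwarz. Indeed, the likelihood ratio in coordinate $j$ has second moment $\frac23e^{|w_j|}+\frac13e^{-2|w_j|}$, which is at most $e^{9w_j^2/8}$ by Hoeffding's lemma.

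Apply the first bound to lower $s_i$ to $(s_i-L)_+$, and the second to lower it to 0. Whenever $\|V_i\|_2\le1$,
$$q_i(\Phi(s))\le2e^{KL}\sqrt{Q_i},\qquad\text{where }Q_i=q_i\big(\Phi(s^{i\to0})\big).$$
The variable $Q_i$ is independent of $s_i$. The first bound in Eqn. 12 also gives
$$\mathbb E\,q_i(\Phi(s))\ge\mathbb E\big[e^{-Ks_i}Q_i\big]=\frac{\mathbb EQ_i}{1+K}.$$
Hence $\sum_i\mathbb EQ_i\le1+K$, and so $\sum_i\mathbb E\sqrt{Q_i}\le\sqrt{n(1+K)}$.

Since $\mathbb P(s_i\ge\frac34\log n)=n^{-3/4}$, Eqn. 10 implies
$$0.4\le0.1+2e^{KL}\,n^{-3/4}\sqrt{n(1+K)}.$$
Thus $KL\ge\frac14\log n-O(\log\log n)$. As $L=O(\log\log n)$, we conclude that $D=\Omega(\log n/\log\log n)$.

*Nondecreasing streams.* Choose an integer $B$ such that the random input of Step 1 has $\min_j\xi_j\ge-B$ with probability $1-o(1)$. On nonnegative increment vectors $\zeta$, use the target $a_{\zeta-B\mathbf 1}$. Composing an encoder for it with the 1-Lipschitz map $\xi\mapsto(\xi+B\mathbf 1)_+$ gives an encoder on $\mathbb Z^n$ of the same cost. Its success probability in Step 1 is still at least $\frac12-o(1)$, and Steps 2–4 apply unchanged. □
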